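# The exact integrality gap of the knapsack-cover relaxation with up to four knapsack constraints and a forcing graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa and Mizuno [12] showed that a covering 0-1 integer program has a solution of cost at most $\max\{2,\Delta_2\}$ times the value of its knapsack-cover relaxation, where $\Delta_i$ is the $i$-th largest number of non-zero coefficients in a constraint. We prove that $\Delta_2$ can be replaced by $\Delta_3$ in this bound, and we construct an example showing that it cannot be replaced by $\Delta_4$. More precisely, suppose that $k\in\{2,3,4\}$ constraints are arbitrary and the others have at most $\Delta$ non-zero coefficients. Then the worst-case integrality gap is exactly $\max\{\Delta,3k/(k+1)\}$. In particular, a forcing graph with two, three or four knapsack constraints gives the gap $2$, $9/4$ or $12/5$. For $\Delta\ge17$, we also show that the number of arbitrary constraints that can be added while keeping the gap at most $\Delta$ lies between $\Omega(e^\Delta)$ and $O(e^\Delta\Delta\log\Delta)$.

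**keywords:** Integrality gap, Knapsack-cover inequalities, Forcing graph, Covering integer program

## 1 Introduction

The integrality gap of a relaxation is the worst ratio of the integer optimum to the optimum of the relaxation. It limits every performance guarantee that is certified by a dual solution of that relaxation. We study it for the covering integer program

$$\text{CIP}\left|\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}a_{ij}x_j\ge b_i,&i=1,\dots,m,\\ &x_j\in\{0,1\},&j\in N=\{1,\dots,n\},\end{array}\right.\tag{1}$$

where $a_{ij},c_j\ge0$ and $b_i>0$. We call the constraints *rows*. A set $A\subseteq N$ *covers* row $i$ if $\sum_{j\in A}a_{ij}\ge b_i$, and we assume that $N$ covers every row. Let $\Delta_1\ge\Delta_2\ge\cdots$ be the numbers of non-zero coefficients in the rows, with $\Delta_i=0$ for $i>m$.

Put $b_i(A)=\max\{0,b_i-\sum_{j\in A}a_{ij}\}$. If $A$ does not cover row $i$, define

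$$p_{ij}(A)=\min\{a_{ij}/b_i(A),1\}\quad(j\notin A),\qquad p_{ij}(A)=0\quad(j\in A).$$

The knapsack-cover relaxation of Carr et al. [4] is

$$\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}p_{ij}(A)x_j\ge1&\text{for all } i \text{ and all } A \text{ not covering row } i,\\ &x\ge0.\end{array}\tag{2}$$

We write OPT and LP for the optimal values of (1) and (2). Let $g(k)$ be the least constant such that $\mathrm{OPT}\le g(k)\,\mathrm{LP}$ for all instances with at most $k$ rows.

Carr et al. [4] proved that $g(1)=2$, and Carnes and Shmoys [3] attained this factor by a primal-dual algorithm. Takazawa and Mizuno [12] kept the factor 2 in the presence of a *forcing graph*, that is, any number of rows $x_u+x_v\ge1$. For general CIP they obtained $\mathrm{OPT}\le\max\{2,\Delta_2\}\,\mathrm{LP}$. Thus one dense row can be ignored in the earlier guarantee $\Delta_1$ (see [10]).

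In this paper, we ask how many dense rows can be ignored. Our main result is

$$g(2)=2,\qquad g(3)=\frac94,\qquad g(4)=\frac{12}5,$$

and these values do not change when a forcing graph is added. So the factor 2 survives a second knapsack constraint but not a third.

Earlier bounds on $g(k)$ are asymptotic. Kolliopoulos and Young [7] obtained $O(\log k)$, and Chekuri and Quanrud [5] obtained $\ln k+\ln\ln k+O(1)$. Both results hold more generally with the column sparsity in place of $k$. We know of no earlier determination of $g(k)$ for any $k\ge2$. Bodur et al. [2] used (2) to bound, within a factor 2, the strength of all cuts derived from one aggregated row. Our result gives the exact factor relative to (2) for two, three and four aggregated rows.

Our lower bounds concern the relaxation (2) and are not hardness results. For a fixed number of rows, other relaxations have gap $1+\varepsilon$ [9]. Our exact upper bounds use Brouwer's fixed point theorem, and we claim no running time for them.

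Section 2 proves the main result. In Section 3, we add sparse rows and then treat a large number of dense rows.

## 2 An Example and a Matching Analysis

For a vector $v$ we write $v(S)=\sum_{j\in S}v_j$. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$. Put $p_i(A;S)=\sum_{j\in S}p_{ij}(A)$. If $A$ does not cover row $i$, the definition gives

$$0\le p_{ij}(A)\le1,\qquad p_i(A;S)\ge1\iff A\cup S\text{ covers row }i.\tag{3}$$

We begin with the example. As in the one-row example of [4], large items fall just short of the demand.

**Lemma 2.1.** *For every $k\ge2$, we have $g(k)\ge3k/(k+1)$.*

*Proof.* Take $2q$ items of type 1 and $q$ items of each type $2,\dots,k$, all of cost 1. There are $k$ rows, with $b_i=2q+1$ and

$$a_{ij}=\begin{cases}q&\text{if } i=1 \text{ and } j \text{ has type } 1,\\0&\text{if } i\ge2 \text{ and } j \text{ has type } i,\\2q&\text{otherwise.}\end{cases}$$

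Two items of type 1 do not cover row 1. A pair containing an item of type $i\ge2$ does not cover row $i$. Hence $\mathrm{OPT}\ge3$.

The coefficients of each row sum to $2kq^2$. If $A$ does not cover row $i$, its coefficients in that row sum to at most $2q$. Since $p_{ij}(A)\ge a_{ij}/b_i$ for $j\notin A$, we get $p_i(A;N)\ge2q(kq-1)/(2q+1)$. So the constant vector $x_j=(2q+1)/(2q(kq-1))$ is feasible for (2), and

$$\mathrm{LP}\le\frac{(k+1)(2q+1)}{2(kq-1)}\longrightarrow\frac{k+1}{k}\qquad(q\to\infty).\qquad\square$$

For $k=3$ and $q=8$, the example has 32 items and $\mathrm{OPT}/\mathrm{LP}\ge69/34>2$.

For the upper bound we construct a dual solution supported on a chain of sets, as in [3, 12]. Here all rows raise their dual variables simultaneously at unit speed, and row $i$ stops at a time $\lambda_i$. The chain, the stopping times and a fractional primal solution are chosen together as a fixed point.

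**Lemma 2.2.** *Suppose that (1) has $k$ rows and positive costs, and let $\alpha>0$. Then there exist*

- *disjoint sets $I,F\subseteq N$ with $|F|\le k$, and a vector $f\in(0,1)^F$;*
- *a non-decreasing, right-continuous family of sets $A(t)\subseteq I$, $t\ge0$, with $A(0)=\emptyset$;*
- *numbers $\lambda_i\ge0$ such that $A(t)$ does not cover row $i$ for $t<\lambda_i$,*

*with the following properties. Put $\Lambda=\sum_i\lambda_i$ and*

$$\varphi_{ij}=\frac1{\lambda_i}\int_0^{\lambda_i}p_{ij}(A(t))\,dt,\qquad\text{or }\ \varphi_{ij}=p_{ij}(\emptyset)\ \text{ if }\lambda_i=0.\tag{4}$$

*Then*

*(a) $\Lambda\le\mathrm{LP}$;*

*(b) $c_j=\sum_i\lambda_i\varphi_{ij}$ for all $j\in I\cup F$;*

*(c) $c(I)+\sum_{j\in F}c_jf_j\le\alpha\Lambda$;*

*(d) $\varphi_i(I)+\sum_{j\in F}\varphi_{ij}f_j\ge\alpha$ for every row $i$ not covered by $I$.*

*Proof.* Let $H=c(N)+1$ and $\varepsilon=\min_jc_j/(2k)$. Consider a point $(u,\theta)$ of the box $[0,1+H-\varepsilon]^N\times[0,1]^k$. Define

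$$y_j=\min\{u_j,1\},\qquad t_j=H-\max\{u_j-1,0\},\qquad A(t)=\{j\mid t_j\le t\}.$$

Let $\tau_i\in[\varepsilon,H]$ be the first time at which $A(t)$ covers row $i$. Put $\lambda_i=\theta_i\tau_i$, define $\varphi_{ij}$ by (4), and let $w_j=\sum_i\lambda_i\varphi_{ij}$.

These quantities depend continuously on $(u,\theta)$. Indeed, $\tau_i$ is the minimum of $\max_{j\in S}t_j$ over the sets $S$ covering row $i$. If each $t_j$ moves by at most $\eta$, then $A(t)$ changes only on a set of times of measure at most $n\eta$. So the integral in (4) is continuous. Finally, $\varphi_{ij}=p_{ij}(\emptyset)$ whenever $\lambda_i\le\varepsilon$, so $\varphi_{ij}$ is also continuous where $\lambda_i=0$.

Apply Brouwer's theorem to the map

$$u_j\mapsto u_j+w_j-c_j,\qquad\theta_i\mapsto\theta_i+\alpha-\varphi_i^Ty,$$

followed by projection onto the box, and take a fixed point. If $u_j$ were at its upper bound, then $t_j=\varepsilon$ and $w_j\le k\varepsilon<c_j$, so the map would decrease $u_j$. Hence the fixed point satisfies

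$$w_j\le c_j,\qquad y_j>0\Rightarrow w_j=c_j,\qquad\theta_i<1\Rightarrow\varphi_i^Ty\ge\alpha,\qquad\lambda_i>0\Rightarrow\varphi_i^Ty\le\alpha.\tag{5}$$

Every feasible $x$ of (2) has $\varphi_i^Tx\ge1$, and therefore $c^Tx\ge\sum_i\lambda_i\varphi_i^Tx\ge\Lambda$. This proves (a). From (5) we also get $c^Ty=\sum_i\lambda_i\varphi_i^Ty\le\alpha\Lambda$.

Let $C=\{j\mid t_j<H\}$, and note that $y_j=1$ on $C$. By (a), $\lambda_i\le c(N)<H$. If $\theta_i=1$, then $\tau_i<H$, so $C$ covers row $i$. Thus $y$ belongs to the polytope of all $z\in[0,1]^N$ satisfying

- $z_j=1$ for $j\in C$, and $z_j=0$ whenever $y_j=0$;
- $\varphi_i^Tz\ge\alpha$ for all rows $i$ not covered by $C$.

Take a vertex $z$ of this polytope with $c^Tz\le c^Ty$. It has at most $k$ fractional coordinates. Let $I=\{j\mid z_j=1\}$, let $F$ be the set of fractional coordinates, and let $f$ be the restriction of $z$ to $F$. Replace $A(t)$ by $A(t)\cap C$, which changes nothing for $t<H$. Now $A(t)\subseteq I$, and (b), (c) and (d) hold. □

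In the next two lemmas, the costs are positive and

$$k\in\{2,3,4\},\qquad\beta=\frac3{k+1},\qquad\alpha=k\beta=3-\beta.$$

We use the objects given by Lemma 2.2. Rounding the few fractional coordinates of a vertex is a standard step for multidimensional knapsack problems [6]. We show that it succeeds without increasing the cost, except possibly in one configuration.

**Lemma 2.3.** *Suppose that $\mathrm{OPT}>\alpha\Lambda$. Then $k\ge3$, and the items can be numbered so that $F=\{1,\dots,k\}$ and*

*(i) $f_j<\beta$ for all $j\in F$;*

*(ii) $I+i$ does not cover row $i$, for $i=1,\dots,k$;*

*(iii) $I\cup K$ is feasible for every pair $K\subseteq F$.*

*Proof.* Call $K\subseteq F$ *good* if $I\cup K$ is feasible, and *bad* otherwise. If $I\cup K$ does not cover row $i$, then $\varphi_i(I\cup K)<1$ by (3), because $A(t)\subseteq I$. Hence (d) gives

$$K\text{ is bad}\ \Rightarrow\ f(F\setminus K)>\alpha-1=2-\beta.\tag{6}$$

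Suppose next that $v,w\in F\setminus K$ are distinct and that neither $(I\cup K)+v$ nor $(I\cup K)+w$ covers row $i$. With $\sigma=\varphi_i(I\cup K)$, both $\varphi_{iv}$ and $\varphi_{iw}$ are less than $1-\sigma$. Since $\sigma+(1-\sigma)(f_v+f_w)\le\max\{1,f_v+f_w\}$, (d) gives

$$\alpha\le\max\{1,f_v+f_w\}+f\big(F\setminus(K+v+w)\big).\tag{7}$$

By (6), $F$ and all sets $F-j$ are good. By (c) and the hypothesis, every good set costs more than $c^Tf:=\sum_{j\in F}c_jf_j$. Within this proof, scale the costs so that

$$c(K)\ge1\text{ for all good }K,\qquad c^Tf<1.\tag{8}$$

In particular, $f$ dominates no convex combination of incidence vectors of good sets.

Put $s=f(F)$ and $\bar f_j=1-f_j$. The empty set is bad by (8), so $s>2-\beta\ge1$. If $\bar f(F)\le1$, then $f$ is a convex combination of the incidence vectors of $F$ and the sets $F-j$, which is impossible. Thus $1<s<|F|-1$, and so $k\ge|F|\ge3$.

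**Step 1: $s<2$.** Otherwise $k=|F|=4$ and $1<\bar f(F)\le2$. Call a pair $P\subseteq F$ *removable* if $F\setminus P$ is good. By (6), a non-removable pair has $\bar f(P)<3/5$.

Put $h=c(F)-1$. By (8), we have $0<c_j\le h$ for $j\in F$, $c(P)\le h$ for removable $P$, and $c^T\bar f>h$. Hence the polytope

$$\{z\in[0,1]^F\mid z(P)\le1\text{ for all removable }P\}$$

has a vertex $z$ with $\bar f^Tz>1$. This is a fractional stable set polytope, so its vertices have coordinates in $\{0,\frac12,1\}$ [8].

Let $Z$ be the support of $z$ and let $U=\{j\mid z_j=1\}$. Then $|Z|\ge2$, and $U\neq\emptyset$ because $\bar f(F)\le2$. No pair in $Z$ that meets $U$ is removable. This excludes the following cases.

- If $U=\{u\}$, then $\bar f_u<\frac35$ and $\bar f^Tz\le\bar f_u+\frac32(\frac35-\bar f_u)\le\frac9{10}$.
- If $U=\{u,v\}$, then $2\bar f^Tz=(\bar f_u+\bar f_v)+(\bar f_u+\bar f_w)+(\bar f_v+\bar f_{w'})<\frac95$. Here $w,w'$ are the elements of $Z\setminus U$, and the term of a missing element is omitted.
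- If $|U|=|Z|=3$, summing over the three pairs gives $2\bar f^Tz<\frac95$.

So $|U|\ge3$ and $Z=F$. Therefore no pair is removable, and all six pairs are bad.

There are only four rows, so two distinct pairs $K,K'$ are such that $I\cup K$ and $I\cup K'$ leave the same row $i$ uncovered. If they were disjoint, then $\varphi_i(I\cup F)<2$, contrary to (d). So they share an item $u$. Apply (7) with $\{u\}$ in place of $K$. Since $\alpha>2$, the maximum in (7) is not 1. We obtain $f(F-u)\ge12/5$, that is, $\bar f(F-u)\le3/5$. Then

$$3\bar f(F)=\sum_{j\in F-u}(\bar f_u+\bar f_j)+2\bar f(F-u)<\frac95+\frac65=3,$$

which contradicts $\bar f(F)>1$.

**Step 2: every pair is good.** We already know this if $|F|=3$. Let $F=\{1,2,3,4\}$ with $f_1\ge f_2\ge f_3\ge f_4$, and suppose that some pair is bad. Then $f_1+f_2>7/5$ by (6). Hence $f_1>7/10$ and $f_2>1-f_1$, and $s<2$ gives $f_4<3/10$. By (6), both $\{1\}$ and $\{2,3\}$ are good.

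If $f_3\ge1-f_1$, put $K=\{2,3\}$. Otherwise $f_1+f_3+f_4<13/10$, so $\{2\}$ is good, and we put $K=\{2\}$. In both cases $c^Tf\ge f_1c_1+(1-f_1)c(K)\ge1$, contrary to (8). This proves (iii).

**Step 3: $|F|=k$ and every singleton is bad.** Let $B=\{j\in F\mid\{j\}\text{ is bad}\}$. By (6),

$$f_j<s-2+\beta<\beta\qquad(j\in B).$$

Suppose that $|B|\le k-1$. Then $f(B)\le(k-1)(s-2+\beta)\le2(s-1)$, because $k\in\{3,4\}$ and $s<2$. Items of $F\setminus B$ cost at least 1. If all items of $B$ cost at least $1/2$, then $c^Tf\ge s-f(B)/2\ge1$.

Otherwise some $j\in B$ has cost $\gamma<1/2$. By Step 2, all other items of $B$ cost at least $1-\gamma$. Thus

$$c^Tf\ge s-f(B)+\gamma f_j+(1-\gamma)(f(B)-f_j).$$

The right side is affine in $\gamma$. It equals $s-f_j>1$ at $\gamma=0$ and $s-f(B)/2\ge1$ at $\gamma=1/2$. In both cases (8) is violated. Hence $B=F$ and $|F|=k$, and (i) follows.

Finally, suppose that $I+v$ and $I+w$ leave the same row uncovered, for distinct $v,w\in F$. Then (7) gives $\alpha\le\max\{1+(k-2)\beta,\ s\}$. This is false, since $\beta>1/2$ and $s<2$. So the $k$ sets $I+j$ fail in distinct rows, which gives (ii). □

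The remaining configuration resembles the example of Lemma 2.1, with $I$ acting as one more item. To round it, we must also use solutions that omit part of $I$.

**Lemma 2.4.** $\mathrm{OPT}\le\alpha\Lambda$.

*Proof.* Suppose not, and apply Lemma 2.3. Define $\delta_i(t)=k-p_i(A(t);I\cup F)$. By (ii) and (3), we have $p_i(A(t);I+i)<1$. Hence

$$\delta_i(t)\ge\sum_{j\in F-i}\big(1-p_{ij}(A(t))\big)\ge0.\tag{9}$$

Put $D=\sum_i\int_0^{\lambda_i}\delta_i(t)\,dt$. Property (b) says that

$$c(S)=\sum_i\int_0^{\lambda_i}p_i(A(t);S)\,dt\qquad(S\subseteq I\cup F).\tag{10}$$

In particular, $c(I)\le\Lambda$ and $c(I\cup F)=k\Lambda-D$.

Call row $i$ *weak at time $t$* if $A(t)\cup K$ fails to cover it for some pair $K\subseteq F-i$. For every pair $K\subseteq F-i$, properties (d), (i) and (ii) give

$$k\beta=\alpha<1+(k-3)\beta+\beta\varphi_i(K).$$

Thus $\varphi_i(K)>3-1/\beta>1$. By (3) and (4), $A(t)\cup K$ covers row $i$ for some $t\le\lambda_i$. Consequently, a row $i$ that is weak at time $t$ has $t<\lambda_i$. It also has $\delta_i(t)\ge1$ by (9).

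Let $t^*$ be the first time at which no row is weak, and put $A^*=A(t^*)$. The preceding observations show that

$$t^*\le D.\tag{11}$$

A triple $T\subseteq F$ contains a pair avoiding any given index. So $A(t)\cup T$ covers every row that is not weak at time $t$. Let $t_T\le t^*$ be the first time at which $A(t)\cup T$ is feasible. Put

$$r(t)=|\{T\mid t_T>t\}|,\qquad\pi_i(t)=p_i(A(t);A^*)<1.$$

By (10), $c(A(t_T))\le\sum_i\int_0^{\min\{\lambda_i,t_T\}}\pi_i(t)\,dt$.

Consider the $\binom{k+1}3$ feasible solutions consisting of $I\cup K$ for all pairs $K\subseteq F$ and $A(t_T)\cup T$ for all triples $T\subseteq F$. Their total cost is $\binom k2c(I\cup F)+\sum_Tc(A(t_T))$. Since $k\binom k2=\alpha\binom{k+1}3$, we obtain

$$\binom{k+1}3(\mathrm{OPT}-\alpha\Lambda)\le\int_0^\infty E(t)\,dt,\qquad E(t)=\sum_{i:\lambda_i>t}\left(r(t)\pi_i(t)-\binom k2\delta_i(t)\right).\tag{12}$$

For $t\ge t^*$ we have $r(t)=0$, so $E(t)\le0$. For $t<t^*$ the sum contains a weak row. We distinguish three cases. Call row $i$ *saturated* if $A^*+j$ covers it for every $j\in F-i$.

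**Case 1: $k=3$.** For $t<t^*$ we have $r(t)\le1$, and the weak row has $\delta_i(t)\ge1$. Hence $E(t)\le3-3=0$, and (12) gives $\mathrm{OPT}\le\alpha\Lambda$.

**Case 2: $k=4$ and at most one row is saturated.** Fix $t<t^*$ and write $r=r(t)\le4$. If row $i$ is not saturated, some $j\in F-i$ has $\pi_i(t)+p_{ij}(A(t))<1$. Then $\delta_i(t)\ge\pi_i(t)$ by (9), so row $i$ contributes at most 0 to $E(t)$. Thus the non-weak rows contribute at most $r$ in total.

Each weak row contributes at most $r-6$. Hence $E(t)\le0$ if $r\le3$ or if at least two rows are weak.

It remains to consider $r=4$ with a unique weak row $i$. The set $A(t)\cup(F-i)$ is then infeasible and covers all other rows, so it does not cover row $i$. By (9), $\delta_i(t)\ge2$. Hence $E(t)\le4+(4-12)<0$. Again (12) gives $\mathrm{OPT}\le\alpha\Lambda$.

**Case 3: $k=4$ and two rows, say 3 and 4, are saturated.** The set $S=A^*\cup\{3,4\}$ covers rows 3 and 4 by saturation. It covers rows 1 and 2 because they are not weak at time $t^*$.

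For $i=3,4$, property (ii) gives $p_i(A(t);S)\le2$. For $i=1,2$, this quantity is at most 3 before time $t^*$ and at most 2 from then on. By (10) and (11),

$$\mathrm{OPT}\le c(S)\le2\Lambda+2D.$$

The sets $I\cup\{1,2\}$ and $I\cup\{3,4\}$ are also feasible, so

$$2\,\mathrm{OPT}\le c(I)+c(I\cup F)\le5\Lambda-D.$$

Adding twice the second inequality to the first yields $5\,\mathrm{OPT}\le12\Lambda$.

Each case contradicts $\mathrm{OPT}>\alpha\Lambda$. □

Both OPT and LP are continuous in $c\ge0$, since each is a minimum of finitely many linear functions. So the restriction to positive costs is harmless. Combining Lemmas 2.1, 2.2(a) and 2.4 gives the main result.

**Theorem 2.1.** *For $k=2,3,4$, we have $g(k)=3k/(k+1)$.*

The theorem also applies to multi-row cuts for programs with any number of rows. Choose $k$ non-negative combinations of the rows of (1), and take the convex hull of their 0-1 solutions. The *$k$-aggregation closure* [2] is the intersection of all such hulls.

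**Corollary 2.1.** *For $k=2,3,4$, the minimum of $c^Tx$ over the $k$-aggregation closure of (1) is at most $\frac{3k}{k+1}\mathrm{LP}$. The factor is best possible.*

*Proof.* Let $x$ be optimal for (2). Consider a combination $(a,b)=\sum_i\mu_i(a_i,b_i)$ with $\mu\ge0$, and a set $A$ not covering it. Put

$$b'=\sum_i\mu_ib_i(A),\qquad a'_j=\sum_i\mu_i\min\{a_{ij},b_i(A)\}.$$

Then $\sum_{j\notin A}a'_jx_j\ge b'$. Also $b'\ge b-a(A)>0$ and $a'_j\le\min\{a_j,b'\}$, so $a'_j/b'\le\min\{a_j/(b-a(A)),1\}$. Hence $x$ satisfies the knapsack-cover inequalities of every combination.

Let $P$ be the 0-1 hull of any $k$ combinations. Theorem 2.1 holds for every non-negative cost vector, so by separation $g(k)x$ dominates a point of $P$. Since $P$ is closed upwards within $[0,1]^N$, it contains the point $(\min\{g(k)x_j,1\})_{j\in N}$. This point therefore lies in the closure.

For an instance with $k$ rows, the closure is the integer hull. So Lemma 2.1 shows tightness. □

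## 3 Generalization to Programs with Sparse and Dense Rows

We first show that sparse and dense rows contribute separately to the gap. The proof combines the treatment of sparse rows in [12] with the cost decomposition of Bar-Yehuda and Even [1].

**Lemma 3.1.** *For integers $k,\Delta\ge1$, the integrality gap of (2) over all instances with $\Delta_{k+1}\le\Delta$ is exactly $\max\{\Delta,g(k)\}$.*

*Proof.* Set aside the $k$ densest rows and call the others sparse. Start with $\bar c=c$. While $S=\{j\mid\bar c_j=0\}$ fails to cover some sparse row $i$, subtract from $\bar c$ the largest multiple of $(p_{ij}(S))_{j\in N}$ that keeps $\bar c\ge0$. Each step enlarges $S$, so finally $S$ covers all sparse rows.

Let $Y$ be the sum of the multipliers, let $w=c-\bar c$, and let $x$ be optimal for (2). Then $w(N)\le\Delta Y\le\Delta\,w^Tx$. The rows set aside are covered by some $S'$ with $\bar c(S')\le g(k)\,\bar c^Tx$. Hence

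$$c(S\cup S')\le w(N)+\bar c(S')\le\max\{\Delta,g(k)\}\,c^Tx.$$

The lower bound $g(k)$ holds by definition. For the lower bound $\Delta$, take unit costs and a row $x(R)\ge1$ for every $\Delta$-subset $R$ of $N$. Then $\mathrm{OPT}=n-\Delta+1$ and $\mathrm{LP}\le n/\Delta$. □

Together with Theorem 2.1, this gives the following statement.

**Theorem 3.1.** *For $k=2,3,4$ and every integer $\Delta\ge1$, the integrality gap of (2) over all instances with $\Delta_{k+1}\le\Delta$ is exactly $\max\{\Delta,3k/(k+1)\}$. In particular, every instance satisfies*

$$\mathrm{OPT}\le\min\Big\{\max\{2,\Delta_3\},\ \max\{\tfrac94,\Delta_4\},\ \max\{\tfrac{12}5,\Delta_5\}\Big\}\cdot\mathrm{LP},$$

*whereas some instances violate $\mathrm{OPT}\le\max\{2,\Delta_4\}\,\mathrm{LP}$.*

When $\Delta$ is large, many more rows can be ignored. We use randomized rounding followed by repair, as in Chekuri and Quanrud [5], but we sample from groups of items sorted by cost. This makes rows that are expensive to repair less likely to fail, and it removes the $\ln\ln k$ term when $k$ is the number of rows. A related gain appears in Slavík's analysis of greedy set cover [11].

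**Lemma 3.2.** *For every $k\ge1$, we have $g(k)\le\max\{17,\ln k+6\}$.*

*Proof.* Let $\rho=\max\{16,\ln(100k)\}$ and let $x$ be optimal for (2). Put $A=\{j\mid x_j\ge1/\rho\}$, $L=\sum_{j\notin A}c_jx_j$, and $y_j=\rho x_j<1$ for $j\notin A$.

Sort $N\setminus A$ by non-increasing cost. Cut this list into groups, closing a group when the next item would raise its $y$-sum above 1. Independently in each group, choose at most one item, taking $j$ with probability $y_j$. Let $Z$ be the set of chosen items. The expected cost of $A\cup Z$ is at most $\rho\,\mathrm{LP}$.

Fix a row $i$ not covered by $A$, and write $p_j=p_{ij}(A)$. Let $\gamma$ be the least additional cost of extending $A$ to cover this row. Applying $g(1)=2$ with the costs on $A$ set to zero gives $\gamma\le2L$. Let $P$ be the probability that $A\cup Z$ does not cover the row. We claim that

$$\gamma P\le100Le^{-\rho}.\tag{13}$$

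Repairing all uncovered rows then costs at most $100kLe^{-\rho}\le L$ in expectation. This gives $g(k)\le\rho+1$, which proves the lemma.

To prove (13), assume $\gamma>0$. Put $q_j=1-\rho^{-p_j}$, and let $Q_h$ be the sum of $q_jy_j$ over group $h$. Markov's inequality applied to $\rho^{-p(Z)}$ gives

$$P\le\rho\prod_h(1-Q_h)\le\rho\exp\Big(-\sum_hQ_h-\frac12\sum_hQ_h^2\Big).$$

Call $j\notin A$ *small* if $p_j<1/2$, and *large* otherwise. By concavity and $\rho\ge16$, we have $q_j\ge(1-1/\rho)p_j$ for all items, $q_j\ge\frac32p_j$ for small items, and $q_j\ge\frac34$ for large items. Since $\sum_{j\notin A}p_jy_j\ge\rho$, it follows that

$$\sum_hQ_h\ge\rho-1+\frac12\sum_{j\text{ small}}p_jy_j.$$

If the last sum is at least $\rho/2$, then $\gamma P\le2L\rho e^{1-5\rho/4}\le8Le^{-\rho}$.

Otherwise the large items have $y$-sum greater than $\rho/2$. Any two of them cover the row together with $A$, so all but the cheapest cost at least $\gamma/2$. These expensive large items contribute at least $\frac34(\rho/2-1)\ge21\rho/64$ to $\sum_hQ_h$.

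The items of cost at least $\gamma/2$ form a prefix of the list, with $y$-sum at most $2\rho L/\gamma$. A group together with the next item has $y$-sum greater than 1. Hence the prefix meets at most $1+4\rho L/\gamma\le5\rho L/\gamma$ groups. By the Cauchy–Schwarz inequality,

$$\sum_hQ_h^2\ge\Big(\frac{21\rho}{64}\Big)^2\frac{\gamma}{5\rho L}\ge\frac{\rho\gamma}{50L}.$$

Therefore $\gamma P\le e^{1-\rho}\,\rho\gamma\,e^{-\rho\gamma/(100L)}\le100Le^{-\rho}$. □

For the lower bound, we adapt the standard random set cover construction to rows that need two items.

**Lemma 3.3.** *If $\ell\ge6$ is an integer and $k>e^{\ell+3}\ell(1+\ln\ell)$, then $g(k)\ge\ell-1/\ell$.*

*Proof.* Take $n=\ell^3$ items of cost 1, and put $d=\ell^2$. For each of the $k$ rows, independently choose a uniformly random $d$-subset $R$ of $N$. The row is $d\cdot x(R)\ge d+1$.

A set not covering this row contains at most one item of $R$. So the constant vector $x_j=(d+1)/(d(d-1))$ is feasible for (2), and $\mathrm{LP}\le\ell(d+1)/(d-1)$.

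A fixed $d$-set meets $R$ in exactly one item with probability

$$\frac{d\binom{n-d}{d-1}}{\binom nd}=\ell\prod_{h=0}^{d-2}\Big(1-\frac{d-1}{n-1-h}\Big)\ge\ell\Big(1-\frac1{\ell-1}\Big)^{\ell^2}\ge\ell e^{-\ell^2/(\ell-2)}\ge\ell e^{-\ell-3}.$$

The expected number of feasible $d$-sets is thus at most $(e\ell)^{\ell^2}\exp(-k\ell e^{-\ell-3})<1$. Hence some choice of rows has $\mathrm{OPT}\ge d+1$, and then $\mathrm{OPT}/\mathrm{LP}\ge(d-1)/\ell$. □

Lemmas 3.1 and 3.2, and Lemma 3.3 with $\ell=\Delta+1$, give our last result.

**Theorem 3.2.** *Let $\Delta\ge17$ be an integer. If $k\le e^{\Delta-6}$, then every instance with $\Delta_{k+1}\le\Delta$ satisfies $\mathrm{OPT}\le\Delta\cdot\mathrm{LP}$. If $k>e^{\Delta+4}(\Delta+1)(1+\ln(\Delta+1))$, then some such instance does not.*

## 4 Conclusion

We determined the integrality gap of the knapsack-cover relaxation for up to four arbitrary rows together with any number of sparse rows. With a forcing graph, the factor 2 of [12] holds relative to this relaxation for up to two knapsack constraints and for no larger number.

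The formula $3k/(k+1)$ fails at $k=6$. Take six types of $q$ unit-cost items each, and divide the types into two triples. For each pair of types within a triple, introduce a row with demand $q+1$, coefficient 0 on those two types, and coefficient $q$ on the others. Among any three items, two vanish in a common row, so $\mathrm{OPT}\ge4$. The constant vector $x_j=(q+1)/(q(4q-1))$ is feasible for (2), and its cost tends to $3/2$. Hence $g(6)\ge8/3>18/7$. We leave open whether $g(5)=5/2$.
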